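# Counting the Local Minima of α-loss in the Logistic Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which local minima the empirical α-risk acquires in the logistic model as α grows from 1 (log-loss) to ∞ (soft 0-1 loss). For generic data, the local minima on the boundary of a large parameter ball correspond exactly to the maximum-margin classifiers of certain subsamples. Each appears at an explicit value of α and persists for all larger values. For $n$ random samples in a fixed dimension $d\ge2$, their number is asymptotic to
$$K\,\frac{\alpha-1}{2\alpha-1}\,n^{d-1},$$
where $K$ does not depend on α. Thus a fraction $1-1/(2\alpha-1)$ of the boundary minima of the soft 0-1 loss is already present at α, in every such dimension and for every continuous positive data density. The first one appears when $\alpha-1$ is of order $n^{1-d}$, and we find the limit law of this threshold.

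## I. Introduction

A loss that saturates on badly misclassified samples can disregard corrupted labels, but it cannot be convex. The α-loss family [1] controls this compromise with one parameter. It is the convex log-loss at $\alpha=1$, it is bounded for $\alpha>1$, and it is the soft 0-1 loss at $\alpha=\infty$.

Bounded losses have long been known to create bad minima for a single sigmoid unit, through specially constructed datasets [4]–[6]. For random data and a fixed parameter ball, Mei *et al.* [7] show that the empirical landscape inherits the critical points of the population landscape once the sample is large. When the dimension is proportional to the sample size, Kac–Rice methods bound the exponential growth rate of the number of minima [8], [9]. At large parameter norm, minimizers and gradient iterates on separable data are related to the maximum-margin classifier [10], [11]. However, [10] concerns global minimizers, and [11] assumes that the slope of the loss does not vanish at $-\infty$, which excludes every $\alpha>1$.

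In [2], Sypherd *et al.* study how the α-risk in the logistic model changes with α. They bound the deterioration of its strict-local-quasi-convexity (SLQC) parameters near $\alpha=1$. They also identify a saturation effect: on a fixed ball, the α-risk is within $O(1/\alpha)$ of the ∞-risk. The journal version [3] sharpens the SLQC bounds and proves convexity for $\alpha>1$ on small balls. These results do not say which minima arise when convexity is lost, at what values of α they arise, or whether their number also saturates.

We answer these questions for the minima on the boundary of a large ball.

1. We classify these minima for every generic dataset and every $\alpha>1$ (Theorem 1). For separable data, this describes all local minima.
2. We count them for random data, over the whole range from the first appearance to $\alpha=\infty$ (Theorem 2). The dependence on α is universal (Corollary 2).
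3. We show that, for fixed α, almost all of them exist as soon as the radius is much larger than $n\log n$ (Theorem 3).

Two ideas have precedents elsewhere. Locally optimal maximum-margin directions occur in the analysis of attention by Tarzanagh *et al.* [12]. Counting critical points through a convex-hull condition, an empty region and an integral-geometric change of variables is a standard method for random distance functions [13], [14].

## II. Preliminaries

### A. α-loss in the Logistic Model

Let $\mathbb B_d(r)$ be the closed Euclidean ball of radius $r$ about the origin. Consider $n\ge d$ samples $(x_i,y_i)\in\mathbb B_d(1)\times\{\pm1\}$, and put $z_i=y_ix_i$. For $\alpha\in(1,\infty]$, let $\beta=1-1/\alpha\in(0,1]$. With $\sigma(t)=1/(1+e^{-t})$, the α-loss of a margin $t$ and the empirical α-risk are
$$\ell(t)=\frac{1-\sigma(t)^\beta}{\beta},\qquad \hat R_\alpha(\theta)=\frac1n\sum_{i=1}^n\ell(\langle\theta,z_i\rangle).$$
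We write $F=n\hat R_\alpha$. Expressions in α are extended to $\alpha=\infty$ by continuity.

Define $w=-\ell'$ and $\psi(t)=\max\{t,-\beta t\}$. The function ψ is positively homogeneous and 1-Lipschitz. Differentiation gives
$$w(t)=\sigma(t)^\beta\sigma(-t)=e^{-\psi(t)}(1+e^{-|t|})^{-1-\beta},$$
and hence
$$\tfrac14e^{-\psi(t)}\le w(t)\le e^{-\psi(t)},\qquad \ell''(t)=w(t)\big(\sigma(t)-\beta\sigma(-t)\big).\tag{1}$$
In particular, $|\ell''|\le w$ everywhere and $\ell''\ge0$ on $[0,\infty)$. Integrating (1),
$$\tfrac14e^{-t}\le\ell(t)\le e^{-t}\quad(t\ge0),\qquad 0\le\tfrac1\beta-\ell(t)\le\tfrac1\beta e^{-\psi(t)}\quad(t\le0).\tag{2}$$

A point $\theta\in\mathbb B_d(r)$ is *stationary* if $-\nabla F(\theta)=\lambda\theta$ for some $\lambda\ge0$, with $\lambda=0$ unless $\|\theta\|=r$. Every local minimizer on the ball is stationary. A *boundary minimum* is a local minimizer of $F$ on $\mathbb B_d(r)$ that has norm $r$.

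### B. Stable Sets

Let $I\subseteq[n]$ be nonempty, with $(z_i)_{i\in I}$ linearly independent. Write the point of their affine hull nearest to the origin as $m_Iv_I$, where $m_I\in(0,1]$ and $\|v_I\|=1$. Then $\langle v_I,z_i\rangle=m_I$ for all $i\in I$.

**Definition 1.** The set $I$ is *α-stable* if the following hold.

- **(S1)** $m_Iv_I=\sum_{i\in I}p_iz_i$, with all $p_i>0$ and $\sum_ip_i=1$.
- **(S2)** $\psi(\langle v_I,z_j\rangle)>m_I$ for all $j\notin I$. Equivalently, no other sample lies in the slab $\{z:-m_I/\beta\le\langle v_I,z\rangle\le m_I\}$.

By (S1), every unit vector $v$ satisfies $\min_{i\in I}\langle v,z_i\rangle\le m_I\langle v,v_I\rangle$. So $v_I$ is the unique maximum-margin classifier of the samples that it classifies correctly, and $I$ indexes its support vectors. Consequently, distinct stable sets misclassify distinct sets of samples.

Condition (S2) says that every misclassified sample lies more than $\alpha/(\alpha-1)$ margins behind the decision boundary. This becomes weaker as α grows. If $I$ is ∞-stable and its nearest misclassified sample is at distance $D_I$ from $v_I^\perp$, then $I$ is α-stable exactly when
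$$\alpha>\alpha_I:=\frac{D_I}{D_I-m_I}.\tag{3}$$
We set $\alpha_I=1$ if no sample is misclassified.

**Definition 2.** The data are *generic for α* if the following hold.

- **(G1)** Any $d$ of the $z_i$ are linearly independent.
- **(G2)** There is no $\theta\ne0$ for which $d+1$ of the numbers $\psi(\langle\theta,z_i\rangle)$ coincide.
- **(G3)** $\psi(\langle v_I,z_j\rangle)\ne m_I$ whenever $1\le|I|\le d$ and $j\notin I$.

For each α, independent samples with a density are almost surely generic. Conditions (G1) and (G3) are immediate. For (G2), the common value is nonzero by (G1), so it can be scaled to 1. Then $d$ samples leave at most $2^d$ choices of θ, and a further sample matches one of them with probability zero.

We also need the affine Blaschke–Petkantschin formula. For $u=(u_1,\dots,u_d)$, let $\Delta(u)$ be the $(d-1)$-dimensional volume of $\operatorname{conv}(u)$. Let $dv$ denote surface measure on the unit sphere $\mathbb S^{d-1}$.

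**Proposition 1** ([15, Thm. 7.2.7]). *For $d\ge2$ and measurable $h\ge0$,*
$$\int_{(\mathbb R^d)^d}h=(d-1)!\int_{\mathbb S^{d-1}}\int_0^\infty\int_{(v^\perp)^d}h(mv+u_1,\dots,mv+u_d)\,\Delta(u)\,du\,dm\,dv.$$

## III. Evolution of Local Minima in the Logistic Model

We first identify boundary minima with stable sets, and then count stable sets for random data. The following lemma produces a minimum from a stable set. Throughout, $T=\log(16n)$.

**Lemma 1.** *Let $I$ be α-stable, write $m=m_I$ and $v=v_I$, and let $rm>T$. Suppose that every θ in*
$$U_I(r)=\{\theta\in\mathbb B_d(r):\langle\theta,z_i\rangle\ge rm-T\text{ for all }i\in I\}$$
*satisfies*
$$\sum_{j\notin I}e^{-\psi(\langle\theta,z_j\rangle)}\le\frac{\beta m}{16r}\,e^{-rm}.\tag{4}$$
*Then $U_I(r)$ contains exactly one stationary point. It is a strict boundary minimum, and it misclassifies the same samples as $v$.*

*Proof.* The set $U=U_I(r)$ is compact and convex, and it contains $rv$. Note that $r>1$. By (4) and $rm>T$, no margin vanishes on $U$. Thus every point of $U$ misclassifies the same samples as $v$. Let ν be their number. By (2) and (4),
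$$\Big|F(\theta)-\frac\nu\beta-\sum_{i\in I}\ell(\langle\theta,z_i\rangle)\Big|\le e^{-rm}\qquad(\theta\in U).$$

It follows that $F(rv)\le\nu/\beta+(n+1)e^{-rm}$. If instead $\langle\theta,z_i\rangle=rm-T$ for some $i\in I$, then $F(\theta)\ge\nu/\beta+(4n-1)e^{-rm}$, which is larger. A minimizer of $F$ over $U$ therefore satisfies the linear constraints strictly, and is a local minimizer on the ball.

Now let $\theta\in U$ be any stationary point, with multiplier λ. By (S1),
$$\sum_{i\in I}p_i\langle\theta,z_i\rangle=m\langle\theta,v\rangle\le rm.\tag{5}$$
So some margin in $I$ lies in $[0,rm]$. Using (1) and (4),
$$\lambda r\ge\langle-\nabla F(\theta),v\rangle\ge\frac m4e^{-rm}-\frac m{16}e^{-rm}>\frac m8e^{-rm}.$$
In particular, $\lambda>0$ and $\|\theta\|=r$.

The terms of $F$ indexed by $I$ are convex on $U$. By (1) and (4), all eigenvalues of $\nabla^2F$ on $U$ are at least $-me^{-rm}/(16r)>-\lambda$. Hence $F+\frac\lambda2\|\cdot\|^2$ is strictly convex on $U$, and its gradient vanishes at θ. Every other $\theta'\in U$ thus satisfies
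$$F(\theta')>F(\theta)+\tfrac\lambda2\big(r^2-\|\theta'\|^2\big)\ge F(\theta).$$
So θ is the unique minimizer of $F$ over $U$. ∎

**Theorem 1.** *Let $\alpha\in(1,\infty]$, and let the data be generic for α. There is $r_0$ such that all zeros of $\nabla\hat R_\alpha$ have norm less than $r_0$ and, for every $r\ge r_0$, the boundary minima on $\mathbb B_d(r)$ are in bijection with the α-stable sets. The minimum $\theta_I(r)$ corresponding to $I$ is strict and, as $r\to\infty$,*
$$\frac{\theta_I(r)}r\to v_I,\qquad \hat R_\alpha(\theta_I(r))\to\frac\alpha{\alpha-1}\cdot\frac{|\{j:\langle v_I,z_j\rangle<0\}|}n.$$

*Proof.* **Step 1: Every stable set gives a minimum.** Let $I$ be stable and $\theta\in U_I(r)$. The identity in (5) gives $\langle\theta,v_I\rangle\ge r-T/m_I$, so $\|\theta-rv_I\|^2\le2rT/m_I$. Hence
$$\psi(\langle\theta,z_j\rangle)\ge r\,\psi(\langle v_I,z_j\rangle)-O(\sqrt r).$$
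By (S2), condition (4) holds for large $r$. Lemma 1 supplies $\theta_I(r)$, and both limits follow. These minima are distinct because they misclassify distinct sets of samples.

**Step 2: Limits of stationary points.** Suppose that $r_k=\|\theta_k\|\to\infty$ and $-\nabla F(\theta_k)=\lambda_k\theta_k$ with $\lambda_k\ge0$. Define
$$W_k=\sum_iw(\langle\theta_k,z_i\rangle),\qquad q_{k,i}=\frac{w(\langle\theta_k,z_i\rangle)}{W_k},\qquad g_k=\sum_iq_{k,i}z_i=\frac{\lambda_k}{W_k}\theta_k,$$
and let $M_k=\min_i\psi(\langle\theta_k,z_i\rangle)$. Pass to a subsequence along which $\theta_k/r_k\to v$ and $q_{k,i}\to q_i$. With $A=\{i:q_i>0\}$, we obtain
$$\sum_{i\in A}q_iz_i=cv\quad\text{for some }c\ge0.$$

By (1), the difference $\psi(\langle\theta_k,z_i\rangle)-M_k$ is bounded for $i\in A$. Therefore
$$\psi(\langle v,z_i\rangle)=m:=\min_j\psi(\langle v,z_j\rangle)\qquad(i\in A).$$
By (G2) and (G1), the vectors indexed by $A$ are linearly independent, so $c>0$. This excludes an unbounded sequence of zeros of $\nabla F$.

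Since $c=\sum_{i\in A}q_i\langle v,z_i\rangle$, we also have $m>0$. Split $A$ into $A_+$, where $\langle v,z_i\rangle=m$, and $A_-$, where $\langle v,z_i\rangle=-m/\beta$. If $q_\pm$ are their total weights, then
$$c=m\,(q_+-q_-/\beta)>0.\tag{6}$$

**Step 3: At a minimum, $A_-$ is empty.** Suppose now that each $\theta_k$ is a boundary minimum. The second-order condition on the sphere is
$$h^T\nabla^2F(\theta_k)h+\lambda_k\|h\|^2\ge0\qquad(h\perp\theta_k).$$
Given $h\perp v$, apply this to the projection of $h$ onto $\theta_k^\perp$, and divide by $W_k$. We have $\lambda_k/W_k\le1/r_k$. By (1), the bounded ratio $\ell''/w$ tends to $1$ at $+\infty$ and to $-\beta$ at $-\infty$. In the limit,
$$\sum_{i\in A_+}q_i\langle h,z_i\rangle^2-\beta\sum_{i\in A_-}q_i\langle h,z_i\rangle^2\ge0.\tag{7}$$

By linear independence, we can choose $h$ with $\langle h,z_i\rangle=q_-$ on $A_+$ and $\langle h,z_i\rangle=-q_+$ on $A_-$. Then $c\langle h,v\rangle=q_+q_--q_-q_+=0$, so (7) applies and gives
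$$q_+q_-(q_--\beta q_+)\ge0.$$
By (6), $q_+>0$ and $q_--\beta q_+<0$. Hence $q_-=0$.

It follows that $mv=\sum_{i\in A}q_iz_i$ and $\langle v,z_i\rangle=m$ on $A$. Thus $v=v_A$, $m=m_A$, and (S1) holds. The definition of $m$ together with (G3) gives (S2). So $A$ is stable.

**Step 4: There are no other minima.** By (S2) and (1), the weights $q_{k,j}$ with $j\notin A$ are exponentially small in $r_k$. Therefore
$$\langle\theta_k,g_k\rangle=r_k\|g_k\|\ge r_k\langle g_k,v\rangle\ge r_km-o(1).$$
On the other hand, $t\le\psi(t)\le-\log w(t)$ and $W_k\ge e^{-M_k}/4$, so
$$\langle\theta_k,g_k\rangle\le-\sum_iq_{k,i}\log q_{k,i}-\log W_k\le M_k+\log(4n).$$
For large $k$ and $i\in A$, we conclude that $\langle\theta_k,z_i\rangle\ge M_k>r_km-T$. Thus $\theta_k\in U_A(r_k)$, and Lemma 1 gives $\theta_k=\theta_A(r_k)$. Boundary minima other than those of Step 1 therefore cannot exist at arbitrarily large radii. ∎

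By Theorem 1 and (3), the boundary landscape evolves monotonically. There is a single list of directions $v_I$, which does not depend on α, and each becomes a minimum when α passes $\alpha_I$. At such a minimum the negative gradient points radially outward. It is therefore a fixed point of projected normalized gradient descent, the algorithm considered in [2], for every learning rate.

For separable data, the classification also gives the exact margin that excludes spurious minima.

**Corollary 1.** *Let the data be generic for α, and suppose that $\langle v^*,z_i\rangle\ge\gamma>0$ for all $i$, where $\|v^*\|=1$. For large $r$, the points $\theta_I(r)$ are all the local minimizers on $\mathbb B_d(r)$. There is exactly one if $\gamma\ge(\alpha-1)/(3\alpha-1)$, and this fails for some data at every smaller γ.*

*Proof.* Since $\langle\nabla F,v^*\rangle<0$ everywhere, there are no interior minimizers. At most one stable set misclassifies nothing. Suppose that a stable set $I$ misclassifies $z_j$. By (S1), $\langle v_I,v^*\rangle\ge\gamma/m_I$. By (S2), $-\langle v_I,z_j\rangle>m_I/\beta$. Multiplying,
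$$\frac\gamma\beta<-\langle v_I,v^*\rangle\langle v_I,z_j\rangle\le\frac{\langle v_I,v^*-z_j\rangle^2}4\le\frac{1-\gamma}2.$$
This is equivalent to $\gamma<\beta/(2+\beta)=(\alpha-1)/(3\alpha-1)$.

Conversely, for such γ take
$$z_1=\Big(\gamma,\ \gamma\sqrt{\tfrac{1+\gamma}{1-\gamma}}\Big),\qquad z_2=\big(\gamma,\ -\sqrt{1-\gamma^2}\big).$$
Then $\langle z_1,z_2\rangle=-\gamma$, $\|z_2\|=1$, and $\|z_1\|^2=2\gamma^2/(1-\gamma)<\beta\gamma$. These data are generic, and both $\{1\}$ and $\{1,2\}$ are stable. ∎

We now consider random data. Fix $d\ge2$, and let the $Z_i=Y_iX_i$ be independent with a common density $f$ that is continuous and positive on $\mathbb B_d(1)$ and zero outside. Examples include Gaussian classes conditioned on the unit ball, and the well-specified logistic model with a continuous positive feature density.

Let $a(v)=\int_{v^\perp}f$. For Borel sets $B\subseteq\mathbb S^{d-1}$, define
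$$\rho(B)=\int_B\frac1{d\cdot a(v)}\int_{(v^\perp)^d}\mathbb 1\{0\in\operatorname{conv}(u)\}\,\Delta(u)\prod_{i=1}^df(u_i)\,du\,dv,$$
and put $K=\rho(\mathbb S^{d-1})\in(0,\infty)$. Let $N_\alpha(B)$ be the number of α-stable sets with $v_I\in B$, and let $N_\alpha=N_\alpha(\mathbb S^{d-1})$. By Theorem 1, $N_\alpha$ is almost surely the number of boundary minima on every sufficiently large ball.

**Theorem 2.** *Let $\alpha=\alpha_n\in(1,\infty]$ be any sequence, and put*
$$\mu_n=\frac{\alpha-1}{2\alpha-1}\,n^{d-1}.$$

1. *If $\mu_n\to\infty$, then $N_\alpha(B)/\mu_n\to\rho(B)$ in probability for every Borel set $B$.*
2. *If $\mu_n\to\mu\in[0,\infty)$, then $N_\alpha$ converges in distribution to a Poisson variable with mean $K\mu$.*

*Proof.* Put
$$\varepsilon=\frac{\beta}{(1+\beta)n},$$
so that $\mu_n=n^d\varepsilon$ and the slab in (S2) has width $m_I/(n\varepsilon)$. Below, $k$ is a fixed integer, and the constants $c,C>0$ do not depend on $n$ or α.

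**Step 1: Preliminary bounds.** The slab of $I$ contains the origin, so it has probability at least $c\min\{m_I/(n\varepsilon),1\}$. Given sets $I_1,\dots,I_k$ of size at most $d$, condition on the samples that they index. For all of them to be stable, the remaining samples must avoid the widest slab. For large $n$, the conditional probability of this is at most
$$\prod_{i=1}^k\xi_{I_i}+e^{-cn},\qquad\text{where }\xi_I=e^{-cm_I/\varepsilon}.\tag{8}$$

For $|I|=d$, Proposition 1 shows that $m_I$ has a bounded density. Hence $\mathbb E\xi_I\le C\varepsilon$. The same bound holds for smaller sets, because enlarging $I$ can only decrease $m_I$.

It follows that $\mathbb EN_\alpha\le C\mu_n+o(1)$, which settles the case $\mu=0$. It also follows that stable sets with $|I|<d$ contribute only $O(\mu_n/n)+o(1)$ in expectation. From now on we count only sets of size $d$, and we assume that $\mu_n$ is bounded away from zero. Then $\varepsilon\ge cn^{-d}$, so the term $e^{-cn}$ in (8) is negligible in every estimate below.

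**Step 2: Disjoint sets.** For pairwise disjoint $I_1,\dots,I_k$, we claim that
$$\varepsilon^{-k}\,\mathbb P[\text{each }I_i\text{ is stable with }v_{I_i}\in B]\to\big(d!\,\rho(B)\big)^k.\tag{9}$$

Apply Proposition 1 to each $I_i$, with variables $(v_i,m_i,u^{(i)})$, and substitute $m_i=\varepsilon t_i$. Up to a null set, (S1) becomes $0\in\operatorname{conv}(u^{(i)})$. For almost every choice of the variables $(v_i,t_i,u^{(i)})$, the following hold as $n\to\infty$.

- Each factor $f(\varepsilon t_iv_i+u^{(i)}_j)$ tends to $f(u^{(i)}_j)$.
- The $i$-th slab has width $t_i/n$ and probability $(a(v_i)t_i+o(1))/n$.
- No two slabs are parallel, so their pairwise intersections have probability $O(n^{-2})$.
- The samples of one set eventually lie outside the slabs of the other sets.

The other $n-kd$ samples therefore avoid all the slabs with probability tending to $\exp(-\sum_ia(v_i)t_i)$. By (8), the integrand is dominated by $C\prod_ie^{-ct_i}$, with the $u^{(i)}$ in a bounded set, apart from a remainder whose integral is $O(\varepsilon^{-k}e^{-cn})$. Dominated convergence and integration over the $t_i$ give (9).

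**Step 3: Overlapping sets.** Consider tuples $(I_1,\dots,I_k,J)$ of distinct stable sets, in which the $I_i$ are pairwise disjoint and $J$ meets their union. We claim that the expected number of these tuples is $o(\mu_n^{k+1})$.

For a set $A$ of $d-1$ indices, let $V_A$ be the volume of the parallelotope spanned by $(Z_i)_{i\in A}$, and put $\eta_A=\min\{1,\varepsilon/V_A\}$. The volume $V_A$ is a product of successive distances to subspaces of codimension at least two. Since $f$ is bounded, $\mathbb EV_A^{-s}<\infty$ for every $0<s<2$. Thus
$$\mathbb E\eta_A^2\le C_s\varepsilon^s.\tag{10}$$

For $|I|=d$ and $b\in I$, computing a determinant in two ways gives
$$V_{I\setminus b}\cdot\operatorname{dist}\big(Z_b,\operatorname{span}(Z_i)_{i\in I\setminus b}\big)=(d-1)!\,\Delta\big((Z_i)_{i\in I}\big)\,m_I\le2^{d-1}m_I.$$
The distance on the left has a bounded conditional density. Integrating over $Z_b$ therefore yields
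$$\mathbb E\big[\xi_I\mid(Z_i)_{i\ne b}\big]\le C\eta_{I\setminus b}.\tag{11}$$

Choose $b_i\in I_i\setminus J$ for each $i$. By (11),
$$\mathbb E\Big[\xi_J\prod_i\xi_{I_i}\Big]\le C\,\mathbb E\Big[\xi_J\prod_i\eta_{I_i\setminus b_i}\Big],\tag{12}$$
and the factors $\eta_{I_i\setminus b_i}$ are independent.

*Case 1: $J\subseteq\bigcup_iI_i$.* By Cauchy–Schwarz and (10), the quantity (12) is at most $C\varepsilon^{ks/2+1/2}$. There are $O(n^{kd})$ such tuples of index sets, so they contribute at most
$$C\mu_n^k\,\varepsilon^{1/2-k(1-s/2)}.$$

*Case 2: $J$ contains an index $b\notin\bigcup_iI_i$.* Apply (11) to $\xi_J$ as well. Cauchy–Schwarz and (10) then bound (12) by $C\varepsilon^{(k+1)s/2}$. There are $O(n^{(k+1)d-1})$ such tuples, so they contribute at most
$$C\mu_n^{k+1}\,n^{-1}\varepsilon^{-(k+1)(1-s/2)}.$$

Since $cn^{-d}\le\varepsilon\le1/n$, both contributions are $o(\mu_n^{k+1})$ when $s$ is close enough to 2.

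**Step 4: Conclusion.** Steps 2 and 3 give
$$\mathbb EN_\alpha(B)=(\rho(B)+o(1))\mu_n,\qquad \mathbb E\big[N_\alpha(B)(N_\alpha(B)-1)\big]=(\rho(B)^2+o(1))\mu_n^2.$$
Part 1 follows from Chebyshev's inequality.

For part 2, let $N'$ count the stable sets that meet no other stable set. Step 3 with $k=1$ gives $\mathbb P[N'\ne N_\alpha]\to0$. By Step 3 again, the $k$-th factorial moment of $N'$ differs by $o(1)$ from the expected number of ordered $k$-tuples of disjoint stable sets. By (9), the latter tends to $(K\mu)^k$. The method of moments completes the proof. ∎

Intuitively, α enters only through the width $(1+1/\beta)m_I$ of the slab that must be empty. Integrating over the margin $m_I$ turns this into the factor $\beta/(1+\beta)=(\alpha-1)/(2\alpha-1)$. The data distribution determines where the minima lie, but not how their number grows with α.

**Corollary 2.** *As $n\to\infty$, the following hold.*

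1. *For fixed $\alpha\in(1,\infty]$,*
$$\frac{N_\alpha}{N_\infty}\to1-\frac1{2\alpha-1}\quad\text{in probability}.$$
2. *Let $\alpha^*=\min_I\alpha_I$ be the value at which the first stable set appears. Then $n^{d-1}(\alpha^*-1)$ converges in distribution to an exponential variable with rate $K$.*
3. *If $Y$ is a fair coin independent of $X$, then $K=2^{2-d}/(d-1)!$.*

*Proof.* Part 1 is immediate from Theorem 2. For part 2, take $\alpha=1+\tau n^{1-d}$ with $\tau>0$. Then $\mu_n\to\tau$, and by (3),
$$\mathbb P[n^{d-1}(\alpha^*-1)\ge\tau]=\mathbb P[N_\alpha=0]\to e^{-K\tau}.$$

For part 3, the hyperplanes $X_i^\perp$ almost surely cut $\mathbb R^d$ into $2\sum_{k<d}\binom{n-1}k$ cells [16]. In each cell, take the unit vector $v$ that maximizes $\min_i|\langle v,X_i\rangle|$, and let $I$ be the set of indices attaining this minimum. Genericity holds almost surely for all choices of labels at once. Together with the maximum-margin optimality conditions, it shows that $I$ is ∞-stable for the labels $\operatorname{sign}\langle v,X_i\rangle$.

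At $\alpha=\infty$, condition (S2) ignores the labels outside $I$. So for the true labels, $I$ is stable with direction $v$ exactly when $v$ classifies $I$ correctly. This has probability $2^{-|I|}$. Every ∞-stable set arises in this way from exactly one cell, so
$$\mathbb E\sum_{I\ \infty\text{-stable}}2^{|I|}=2\sum_{k<d}\binom{n-1}k\sim\frac{2n^{d-1}}{(d-1)!}.$$
By Steps 1 and 2 of the preceding proof, the left side is asymptotic to $2^dKn^{d-1}/2$. ∎

Part 1 is an exact saturation law for boundary minima. Half of those of the soft 0-1 loss are present at $\alpha=3/2$, and two thirds at $\alpha=2$. At $\alpha=4$, the value used to illustrate saturation in [2], the fraction is six sevenths. Since ρ has a positive density, these minima occur near every direction, including those of the worst classifiers.

The radius $r_0$ in Theorem 1 depends on the sample. Our last result gives an explicit radius at which almost all of the minima exist.

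**Theorem 3.** *In the setting of Theorem 2, suppose that $\mu_n\to\infty$ and $\beta r_n/(n\log n)\to\infty$. For every $\zeta>0$, with probability tending to one, $\hat R_\alpha$ has at least $(K-\zeta)\mu_n$ strict boundary minima on $\mathbb B_d(r_n)$, no two of which misclassify the same set of samples.*

*Proof.* Fix $\delta\in(0,1)$. Call a stable set $I$ of size $d$, with $v=v_I$ and $m=m_I$, *regular* if:

- $m\ge\delta\varepsilon$;
- the convex hull of the points $u_i=z_i-mv$, $i\in I$, contains the ball of radius δ about the origin in $v^\perp$;
- $\psi(\langle v,z_j\rangle)>(1+\delta)m$ for all $j\notin I$.

Repeat the computation of (9) with $k=1$, restricting the domain of integration and widening the slab by the factor $1+\delta$. The expected number of regular sets is $(K_\delta+o(1))\mu_n$, where $K_\delta\uparrow K$ as $\delta\downarrow0$ by monotone convergence. By Markov's inequality, the number of other stable sets exceeds $\zeta\mu_n/2$ with probability at most $2(K-K_\delta)/\zeta+o(1)$. In view of Theorem 2, and since δ is arbitrary, it suffices to verify the hypotheses of Lemma 1 for all regular sets when $n$ is large.

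Write $r=r_n$. Since $m\ge\delta\varepsilon$, we have $rm/\log n\to\infty$ uniformly over regular sets. In particular, $rm>T$. Decompose $\theta\in U_I(r)$ as $\tau v+h$ with $h\perp v$. By (5), $rm-T\le\tau m\le rm$. Hence $\langle h,u_i\rangle\ge-T$ for all $i\in I$, which forces $\|h\|\le T/\delta$. For $j\notin I$,
$$\psi(\langle\theta,z_j\rangle)\ge\tau\,\psi(\langle v,z_j\rangle)-\|h\|\ge(1+\delta)(rm-T)-T/\delta.$$
Thus (4) holds provided that
$$\delta rm\ge2T+\frac T\delta+\log(rm)+\log\frac{16n}{\beta m^2}.$$
For large $n$ we have $\beta\ge n^{1-d}$ and $m\ge\delta n^{-d}$. The right side is then $\log(rm)+O(\log n)$, and the inequality follows. ∎

These minima arise even when the population landscape is benign. Suppose that $\mathbb P[Y=1\mid X]=\sigma(\langle\theta^*,X\rangle)$ and $\alpha<\infty$. Since $w(t)/w(-t)=e^{-t/\alpha}$, the derivative of the conditional risk at the score $t$ has the sign of $t-\alpha\langle\theta^*,X\rangle$. The population risk $R_\alpha$ therefore satisfies $\langle\nabla R_\alpha(\theta),\theta-\alpha\theta^*\rangle>0$ for $\theta\ne\alpha\theta^*$. It has a single stationary point on every ball containing $\alpha\theta^*$. Yet the empirical risk has at least order $n^{d-1}$ local minima once $r\gg n\log n$.

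## IV. Concluding Remarks

On a large ball, the boundary minima of the empirical α-risk are the maximum-margin classifiers whose errors all lie more than $\alpha/(\alpha-1)$ margins deep (Theorem 1). For random data they begin to appear at $\alpha-1\asymp n^{1-d}$, with Poisson statistics. Their number then follows the universal profile $(\alpha-1)/(2\alpha-1)$ (Theorem 2 and Corollary 2). Hence no fixed $\alpha>1$ avoids them on large balls, and lowering α removes only a constant fraction.

The results have three limitations. The counting theorems keep the dimension fixed. For non-separable data we do not count interior minima, so $N_\alpha$ is a lower bound on the total number of local minima. Finally, the exact count holds beyond a sample-dependent radius, while at the explicit radius of Theorem 3 we prove only the corresponding lower bound.
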